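\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
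\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Momentum Is Marginal?\\ Sharp Rates and Limits for Small Learning Rate SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SGD with momentum (SGDM) is known to behave like plain SGD when the learning rate $\eta$ is small and $1-\beta\asymp\eta^\alpha$ with $\alpha<1$. We determine how accurate this approximation is and what replaces it for $\alpha\ge1$. Over $O(1/\eta)$ steps, we improve the known weak error $O(\sqrt{\eta/(1-\beta)})$ to $O(\eta/(1-\beta)+\sqrt\eta)$ under the same hypotheses, and to $O(\eta/(1-\beta))$ when the noise has smooth third moments. Both bounds are optimal. Over $O(1/\eta^2)$ steps along a compact manifold of minimizers, SGDM follows the slow SDE of SGD with an explicitly filtered noise covariance, with weak error $O(\eta+\eta^2/(1-\beta))$. This covers every $\alpha<2$, and shows that momentum can change the implicit bias once $\alpha\ge1$. At $\alpha=2$ we prove convergence to a second-order equation on the manifold. The results for $\alpha>1$ require conditions on the spectrum of the Hessian.
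\end{abstract}

\section{Introduction}

Heavy-ball momentum \citep{polyak} is part of most training recipes for neural networks. Given stochastic gradients $g_k$ of a loss $L$, a learning rate $\eta$ and a momentum coefficient $\beta$, SGDM performs the updates
\begin{equation}\label{eq:sgdm}
m_{k+1}=\beta m_k+(1-\beta)g_k,\qquad x_{k+1}=x_k-\eta m_{k+1}.
\end{equation}
Plain SGD is the case $\beta=0$. The buffer $m_k$ remembers about $1/(1-\beta)$ past gradients.

\citet{wang} proved that this memory has little effect when $\eta$ is small and $1-\beta\asymp\eta^\alpha$ with $\alpha<1$. Their Theorem 3.5 bounds the weak distance between SGDM and SGD by $O(\eta^{(1-\alpha)/2})$ over $O(1/\eta)$ steps. Their Theorem 4.5 shows, without a rate, that the two methods converge over $O(1/\eta^2)$ steps to the same \emph{slow SDE} on a manifold of minimizers. The best rate we know for a slow SDE is $\tilde O(\eta^{1/4})$, with $\beta$ bounded away from one \citep{gu,liwenlyu}. \citet{cowsik} studied heavier momentum by first sending the noise to zero with $\eta$ and $\beta$ fixed. They found a change of drift at $\alpha=1$ and predicted a further transition at $\alpha=2$. For noise of fixed size, this leaves a basic question:
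\begin{center}
\emph{How close is SGDM to SGD, and what does it do when its memory is too long to ignore?}
\end{center}

\textbf{Main Contributions.} We address the question on both time horizons. On each of them, the error caused by the memory is the ratio of the memory length to the horizon.

\begin{description}
\item[Regime I.] For $O(1/\eta)$ steps, Theorem~\ref{thm:short} raises the order of weak approximation from $(1-\alpha)/2$ to $\min(1-\alpha,1/2)$. It uses only the hypotheses of \citet{wang} and allows the same schedules. With smooth third moments of the noise, the order is $1-\alpha$. Neither order can be improved (Proposition~\ref{prop:shortlower}).
\item[Regime II.] For $O(1/\eta^2)$ steps, Theorem~\ref{thm:long} gives one slow SDE for all $\alpha\in[0,2)$, with weak error $O(\eta+\eta^{2-\alpha})$. For $\alpha\le1$ the error is $O(\eta)$ and no spectral condition is needed. It follows that the $O(\eta^{1-\alpha})$ closeness to SGD persists on the longer horizon. From $\alpha=1$ on, momentum can turn the minimizer that SGD favors most into the one favored least. At $\alpha=2$ the limit has inertia and is driven by random oscillation amplitudes (Theorem~\ref{thm:inertial}). For $\alpha>2$ the iterates do not move on this time scale.
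\end{description}

In Regime II we assume constant hyperparameters, a compact manifold and a start on the manifold. In these respects the qualitative theorem of \citet{wang} is more general than ours.

\section{Preliminaries}

We use the noisy gradient oracle of \citet{malladi}.

\begin{definition}[Gradient oracle]
At a point $x\in\R^d$, the oracle $\mathcal G_\sigma$ returns $g=\nabla L(x)+\sigma v$. The noise $v$ is a fresh sample from a law $\mathcal Z_\sigma(x)$ with mean zero and with a covariance $\Sigma(x)$ that does not depend on $\sigma$.
\end{definition}

\begin{definition}[SGDM and SGD]
SGDM with schedule $(\eta_k,\beta_k)$ is the iteration \eqref{eq:sgdm} with $(\eta_k,\beta_k)$ used at step $k$ and $g_k\sim\mathcal G_\sigma(x_k)$. The \emph{matched SGD} starts at $z_0=x_0$ and follows
\[
z_{k+1}=z_k-\bar\eta_k\tilde g_k,\qquad \tilde g_k\sim\mathcal G_\sigma(z_k),\qquad
\bar\eta_k=(1-\beta_k)\sum_{s\ge k}\eta_s\beta_{k+1:s}.
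\]
Here $\beta_{s:t}=\prod_{r=s}^t\beta_r$, and empty products equal one. A constant schedule has $\bar\eta_k=\eta$.
\end{definition}

Let $G^j$ be the class of $C^j$ functions whose derivatives of orders $0,\dots,j$ grow at most polynomially. A family is \emph{bounded in $G^j$} if one polynomial serves for all its members. We write $\E_k$ for expectation given the history before $g_k$ is drawn. For a random $Y$, the notation $Y=\cO(a)$ means $\|Y\|_{L^j}\le C_ja$ for every $j<\infty$. Constants may depend on the assumptions, the horizon $T$ and the test function, but not on $\eta$, $\beta$, $\sigma$ or the step.

\section{Sharp Weak Approximation of SGDM by SGD in $O(1/\eta)$ Steps}

\subsection{A Warm-Up Example: Paths versus Distributions}\label{sec:warm}

The flat example of \citet{wang} already suggests the correct rate. Let $d=1$, $L=0$, $x_0=m_0=0$, and take a constant schedule. Then
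\begin{equation}\label{eq:flat}
z_n=-\eta\sigma\sum_{s<n}v_s,\qquad x_n=-\eta\sigma\sum_{s<n}(1-\beta^{n-s})v_s .
\end{equation}
Let $\sigma=\eta^{-1/2}$, $\beta\ge1/2$ and $n\ge1/(1-\beta)$, and drive both methods by the same standard Gaussian noise. The distance $|x_n-z_n|$ is of order $\sqrt{\eta/(1-\beta)}$. The second moments are much closer:
\begin{equation}\label{eq:flatgap}
\E z_n^2-\E x_n^2=\eta\sum_{j=1}^n(2\beta^j-\beta^{2j})\asymp\frac{\eta}{1-\beta}.
\end{equation}
A proof that only bounds the norm of $m_k$ sees the first scale. To reach the second, we use the fact that $m_k$, although large, is almost uncorrelated with smooth functions of $x_k$.

\subsection{Main Results on the Weak Error}

\begin{definition}[\citealp{wang}]
A schedule with $\beta_k\in[0,1)$ is \emph{scaled by $\eta\le1$ with index $\alpha$} if $0\le\eta_k\le C\eta$ and $c\eta^\alpha\le1-\beta_k\le C\eta^\alpha$ for all $k$, with fixed $c,C>0$.
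\end{definition}

\begin{assumption}\label{ass:short}
The maps $\nabla L$ and $\Sigma^{1/2}$ are Lipschitz and belong to $G^3$. For every $j$, the noise $v\sim\mathcal Z_\sigma(x)$ satisfies $\|v\|_{L^j}\le C_j(1+|x|)$. The point $x_0$ is fixed and $m_0=\cO(1)$.
\end{assumption}

Assumption~\ref{ass:short} is implied by the hypotheses of \citet[Theorem 3.5]{wang}. Those hypotheses let the skewness of the noise vary arbitrarily from point to point. The next assumption excludes this.

\begin{assumption}\label{ass:third}
The maps $\nabla L$ and $\Sigma^{1/2}$ belong to $G^6$. The third moments $\mathcal M_\sigma(x)=\E_{v\sim\mathcal Z_\sigma(x)}v^{\otimes3}$ are bounded in $G^3$ as $\sigma$ varies.
\end{assumption}

\begin{theorem}[Sharp weak approximation]\label{thm:short}
Let Assumption~\ref{ass:short} hold, let the schedule be scaled by $\eta$ with index $\alpha\in[0,1)$, and let $\sigma\le\eta^{-1/2}$.
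\begin{enumerate}[label=(\alph*)]
\item For every $T>0$ and $f\in G^3$,
\[
\max_{n\le T/\eta}|\E f(x_n)-\E f(z_n)|\le C(\eta^{1-\alpha}+\sigma^3\eta^2)\le 2C\eta^{\min(1-\alpha,1/2)}.
\]
\item If Assumption~\ref{ass:third} also holds and $f\in G^6$, the left side is at most $C\eta^{1-\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:shortlower}
For every $\alpha\in[0,1)$, the exponent $\min(1-\alpha,1/2)$ in (a) and the exponent $1-\alpha$ in (b) are the largest possible under the respective hypotheses.
\end{proposition}

Both statements are proved in Appendix~\ref{app:short}.

\section{The Limits of SGDM in $O(1/\eta^2)$ Steps}\label{sec:long}

In this section the hyperparameters $(\eta,\beta)$ are constant and $\sigma=1$.

\subsection{Preliminaries on the Manifold of Minimizers}

\begin{assumption}\label{ass:long}
The loss $L$ is smooth. The set $\Gamma$ is a compact connected smooth submanifold without boundary that consists of local minimizers. On $\Gamma$, the Hessian $H=\nabla^2L$ has rank $d-\dim\Gamma$ and $\Sigma^{1/2}$ is smooth. Near $\Gamma$, the covariance $\Sigma$ is smooth and each moment of the noise is bounded. Finally, $x_0\in\Gamma$ and $m_0=0$.
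\end{assumption}

Let $P$ be the orthogonal projection onto the tangent space $\ker H$ of $\Gamma$, and let $\Phi(x)$ be the limit of gradient flow from $x$. On a neighborhood of $\Gamma$, the map $\Phi$ is smooth, takes values in $\Gamma$ and satisfies $\partial\Phi\,\nabla L=0$. On $\Gamma$ it satisfies $\partial\Phi=P$ \citep{falconer,lwa}. Outside this neighborhood we set $\Phi=x_0$.

For very heavy momentum, the iterates oscillate across $\Gamma$ many times before friction acts. The frequencies of these oscillations then matter.

\begin{definition}
The Hessian has \emph{constant multiplicities} if its distinct positive eigenvalues $\omega_1^2<\dots<\omega_N^2$ have the same number and multiplicities at all points of $\Gamma$. It is \emph{non-resonant} if, in addition, the frequencies $\omega_a>0$ satisfy $\omega_a+\omega_b\ne\omega_c$ everywhere on $\Gamma$ for all $a,b,c$.
\end{definition}

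Both conditions are automatic in codimension one.

\subsection{Analysis of SGDM via a Filtered Slow SDE}

Momentum enters the slow SDE through the single number
\[
\kappa=\frac{\eta\beta}{1-\beta}.
\]

\begin{definition}[Filtered slow SDE]
Let $P_\lambda$ be the spectral projections of $H$, including $P_0=P$. With the convention $0/0=0$, define on $\Gamma$
\[
\Sigma_\kappa=\sum_{\lambda,\lambda'}\Big(1+\frac\kappa2\,\frac{(\lambda-\lambda')^2}{\lambda+\lambda'}\Big)^{-1}P_\lambda\Sigma P_{\lambda'},
\qquad \Sigma_\infty=\sum_\lambda P_\lambda\Sigma P_\lambda .
\]
Let $X^\kappa$ be the solution of
\begin{equation}\label{eq:slow}
\dd X_t=P\Sigma^{1/2}(X_t)\,\dd W_t+\tfrac12\partial^2\Phi(X_t)[\Sigma_\kappa(X_t)]\,\dd t,\qquad X_0=x_0 .
\end{equation}
We use $\kappa=\infty$ only under constant multiplicities, so the coefficients are always smooth.
\end{definition}

Since $P\Sigma_\kappa P=P\Sigma P$, the generator of \eqref{eq:slow} is $\mathcal A_\kappa f=\frac12\ip{\nabla^2(f\circ\Phi)}{\Sigma_\kappa}$. It depends only on the restriction of $f$ to $\Gamma$, so $X^\kappa$ is a diffusion on $\Gamma$. The process $X^0$ is the slow SDE of SGD \citep{lwa}. Thus momentum weakens the correlations between noise components in directions of different curvature, and leaves the rest of the noise unchanged.

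\begin{theorem}[Slow SDE with rates]\label{thm:long}
Let Assumption~\ref{ass:long} hold. Fix $T>0$ and $f\in C^\infty(\Gamma)$, and set
\[
\Err=\max_{n\le T/\eta^2}\big|\E f(\Phi(x_n))-\E f(X^\kappa_{n\eta^2})\big|.
\]
For all small $\eta$, the following bounds hold uniformly in $\beta\in[0,1-\eta^2]$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa\le\kappa_0$ for a fixed $\kappa_0$, then $\Err\le C\eta$.
\item If $H$ is non-resonant, then $\Err\le C\big(\eta+\eta^2/(1-\beta)\big)$.
\item If $H$ has constant multiplicities, then $\Err\le C\eta/\sqrt{1-\beta}$.
\item If $\Sigma H=H\Sigma$ on $\Gamma$, then $X^\kappa=X^0$ and $\Err\le C(1+\kappa)\sqrt\eta$.
\end{enumerate}
Moreover, $\max_{n\le T/\eta^2}|x_n-\Phi(x_n)|\le C\eta^{1/4}$ with probability $1-O(\eta^2)$.
\end{theorem}

\begin{corollary}\label{cor:phase}
Let Assumption~\ref{ass:long} hold and let $1-\beta=\eta^\alpha/\mu$ with $\mu>0$ fixed. As $\eta\to0$, the iterate $x_{\lfloor t/\eta^2\rfloor}$ converges in distribution to
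\begin{enumerate}[label=(\roman*)]
\item $X^0_t$ if $0\le\alpha<1$, or if $\alpha<3/2$ and $\Sigma H=H\Sigma$ on $\Gamma$;
\item $X^\mu_t$ if $\alpha=1$;
\item $X^\infty_t$ if $1<\alpha<2$ and $H$ has constant multiplicities;
\item $x_0$ if $\alpha>2$.
\end{enumerate}
For $\alpha<1$ we also have $\max_{n\le T/\eta^2}|\E f(\Phi(x_n))-\E f(\Phi(z_n))|\le C\eta^{1-\alpha}$.
\end{corollary}

Label noise, for which $\Sigma$ is a multiple of $H$ on $\Gamma$, is a commuting case. There momentum remains marginal for all $\alpha<3/2$, and for all $\alpha<2$ under constant multiplicities.

Neither term in Theorem~\ref{thm:long}(b) can be dropped.

\begin{proposition}\label{prop:longlower}
(i) Whenever $P\Sigma P(x_0)\neq0$, there are $f$ and $c>0$ such that $\Err\ge c\eta^2/(1-\beta)$ for all small $\eta$ and all $\beta$ with $\eta^2\le1-\beta\le\eta$. (ii) There is a non-resonant example with $\beta=0$ and $\Err\ge c\eta$.
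\end{proposition}

\textbf{Momentum can reverse the implicit bias.} Take $L(x)=(|x|^2-1)^2/4$ on $\R^2$. Then $\Gamma$ is the unit circle, $\Phi(x)=x/|x|$, and $H$ has eigenvalues $0$ and $2$. In the radial and tangential frame $(e_r,e_\vartheta)$ at angle $\vartheta$, let
\[
\Sigma=e^{\cos\vartheta}\begin{pmatrix}2&\sin\vartheta\\ \sin\vartheta&1\end{pmatrix}.
\]
The filter divides the off-diagonal entries by $1+\kappa$, and $\nabla^2\vartheta=-(e_re_\vartheta^\top+e_\vartheta e_r^\top)$ on $\Gamma$. Hence \eqref{eq:slow} reads
\[
\dd\vartheta=-\frac{e^{\cos\vartheta}\sin\vartheta}{1+\kappa}\,\dd t+e^{(\cos\vartheta)/2}\,\dd W,
\quad\text{with stationary density}\ \propto\exp\Big(\frac{1-\kappa}{1+\kappa}\cos\vartheta\Big).
\]
The minimizer $\vartheta=0$ is the most likely one for SGD. It is the least likely one when $\kappa>1$.

\subsection{The Inertial Limit at $\alpha=2$}

At $\alpha=2$ the memory is as long as the horizon. The velocity $V$ along $\Gamma$ then survives in the limit. So does the \emph{action} $I_a$ of each transverse oscillation, which is its energy divided by its frequency.

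\begin{theorem}[Inertial limit]\label{thm:inertial}
Let Assumption~\ref{ass:long} hold and let $1-\beta=\eta^2/\mu$. Suppose that $H$ is non-resonant and that its positive eigenvalues are simple, with unit eigenvectors $e_a$. Suppose also that $c_a:=e_a^\top\Sigma e_a/\omega_a>0$ on $\Gamma$. As $\eta\to0$, the path $(x_{\lfloor t/\eta^2\rfloor})_{t\le T}$ converges in distribution to the component $X$ of the unique solution of
\begin{equation}\label{eq:inertial}
\begin{aligned}
\dd X&=V\,\dd t,\\
\mu\,\dd V&=\Big(\mu(\partial_VP)V-V-\sum_aI_a\nabla_\Gamma\omega_a\Big)\dd t+P\Sigma^{1/2}\,\dd W,\\
\mu\,\dd I_a&=\big(\tfrac12c_a-I_a\big)\dd t+\sqrt{\mu c_aI_a}\,\dd W^a
\end{aligned}
\end{equation}
started from $(x_0,0,0)$. All coefficients are evaluated at $X$, and $W,W^1,\dots,W^N$ are independent Brownian motions.
\end{theorem}

The term $(\partial_VP)V$ is the normal acceleration that keeps $X$ on $\Gamma$. For label noise, \eqref{eq:slow} is a deterministic gradient flow of $\tr H$ \citep{lwa}. In \eqref{eq:inertial} the force stays random even in that case.

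The results of this section are proved in Appendix~\ref{app:long}.

\section{Conclusions}

Momentum perturbs small learning rate SGD by $O(\eta/(1-\beta))$ on both horizons, given smooth third moments of the noise on the shorter one. Once the memory reaches $1/\eta$ steps, it filters the noise covariance and can change which minimizers are preferred. At $1/\eta^2$ steps, the motion along the manifold acquires inertia. We have not identified the limit for $1<\alpha\le2$ when eigenvalues of the Hessian cross, except in the commuting case with $\alpha<3/2$.

\appendix

\section{Related Works}

\textbf{Equivalence of SGDM and SGD.} \citet{yuan} and \citet{liu} compared the two methods for noise of fixed size. \citet{wang} allowed noise of size $\eta^{-1/2}$ and $\beta\to1$. The matched learning rates and the auxiliary trajectory in Appendix~\ref{app:short} are theirs. The continuous-time analogue is the Smoluchowski--Kramers limit, whose weak error was studied through Kolmogorov and Poisson equations by \citet{brehier} and \citet{brehierlei}. At large learning rates momentum helps by a different mechanism, namely stabilization \citep{lu}.

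\textbf{Implicit bias near a manifold of minimizers.} Following \citet{blanc}, \citet{lwa} derived the slow SDE from the theorem of \citet{katz}. The $\tilde O(\eta^{1/4})$ bounds of \citet{gu} and \citet{liwenlyu} need less smoothness than ours, and they cover Local SGD and adaptive methods. \citet{zhang} vary the scaling of Adam's second-moment coefficient. They keep the momentum coefficient away from one and give no rate.

The closest work to Section~\ref{sec:long} is \citet{cowsik}. Their learning rate is our $\eta(1-\beta)$, so their exponents $1/2$ and $2/3$ are our $\alpha=1$ and $\alpha=2$. The action of our filter on the normal--normal block of $\Sigma$ already appears in their small-noise limit. Theorem~\ref{thm:long} proves the joint limit at fixed noise, with rates. The tangent--normal block is unfiltered in the formula displayed in their main theorem. It is filtered in ours, and the circle example isolates this effect.

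\textbf{Strongly constrained motion.} The force $-\sum_aI_a\nabla_\Gamma\omega_a$ with constant actions, and the non-resonance condition, are classical in Hamiltonian mechanics \citep{rubin,takens}. \citet{reich} derived the corresponding correction for Langevin dynamics in a thermal bath, and \citet{hartmann} treat affine constraints. Theorem~\ref{thm:inertial} is a limit theorem of this kind for the discrete algorithm, with anisotropic, state-dependent and non-Gaussian noise.

\textbf{Techniques.} We use the backward-equation method for weak errors \citep{talay,lte}, perturbed test functions \citep{kushner}, stochastic averaging \citep{khas}, and an energy with a position--momentum cross term \citep{msh}. The main work is to make the estimates uniform from the overdamped to the underdamped range.

\section{Analysis of SGDM in $O(1/\eta)$ Time}\label{app:short}

Write $\bar\kappa=\eta^{1-\alpha}$, and consider only steps $k\le T/\eta$. Following \citet{wang}, define
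\[
a_k=\sum_{s\ge k}\eta_s\beta_{k:s},\qquad y_k=x_k-a_km_k .
\]
Summing geometric series gives $a_k\le C\bar\kappa$ and $\bar\eta_k\le C\eta$. The identities $a_k=\beta_k(\eta_k+a_{k+1})$ and $\bar\eta_k=(1-\beta_k)(\eta_k+a_{k+1})$ give
\begin{equation}\label{eq:y}
y_{k+1}=y_k-\bar\eta_kg_k .
\end{equation}
We use Burkholder's inequality in the form $\|\sum_sD_s\|_{L^j}^2\le C_j\sum_s\|D_s\|_{L^j}^2$, for martingale differences $D_s$ and $j\ge2$.

\subsection{Moments and Decorrelation}

\begin{lemma}\label{lem:mom}
We have $x_k,y_k,z_k=\cO(1)$, $m_k=\cO(\bar\kappa^{-1/2})$ and $x_k-y_k=\cO(\bar\kappa^{1/2})$.
\end{lemma}
\begin{proof}
Unrolling the updates gives
\[
m_k=\beta_{0:k-1}m_0+\sum_{s<k}(1-\beta_s)\beta_{s+1:k-1}g_s,\qquad x_k=x_0-c_km_0-\sum_{s<k}c_{s,k}g_s,
\]
with deterministic coefficients $0\le c_k\le a_0$ and $0\le c_{s,k}\le\bar\eta_s$. Apply Minkowski's inequality to the gradients and Burkholder's inequality to the noise. This gives
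\[
\|x_k\|_{L^j}^2\le C+C(k\eta^2+\eta^2\sigma^2)\sum_{s<k}\big(1+\|x_s\|_{L^j}^2\big).
\]
The prefactor is $O(\eta)$, so Gr\"onwall's inequality yields $x_k=\cO(1)$. The same argument applies to $z_k$. The weights of the $g_s$ in $m_k$ sum to at most one, and each is $O(\eta^\alpha)$. Hence $m_k=\cO(1+\sigma\eta^{\alpha/2})=\cO(\bar\kappa^{-1/2})$. The claims about $y_k$ follow.
\end{proof}

\begin{lemma}\label{lem:decor}
Uniformly over vector fields $\varphi$ in a bounded subset of $G^1$, we have $|\E\ip{\varphi(x_k)}{m_k}|\le C$.
\end{lemma}
\begin{proof}
Let $b_k=\E\ip{\varphi(x_k)}{m_k}$. By Lemma~\ref{lem:mom}, replacing $\varphi(x_{k+1})$ by $\varphi(x_k)$ in $b_{k+1}$ costs $O(\eta/\bar\kappa)=O(1-\beta_k)$. Therefore
\[
b_{k+1}=\beta_kb_k+(1-\beta_k)\E\ip{\varphi(x_k)}{\nabla L(x_k)}+O(1-\beta_k)=\beta_kb_k+O(1-\beta_k).
\]
Since $b_0=O(1)$, induction gives the claim.
\end{proof}

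The transition operator of SGD need not preserve smoothness. We therefore compare both methods with the chain
\[
\bar z_{k+1}=\bar z_k-\bar\eta_k\big(\nabla L(\bar z_k)+\sigma\Sigma^{1/2}(\bar z_k)\xi_k\big),
\]
where the $\xi_k$ are independent standard Gaussians. Fix $n\le T/\eta$ and set $u_k(x)=\E[f(\bar z_n)\mid\bar z_k=x]$.

\begin{lemma}\label{lem:u}
If $f,\nabla L,\Sigma^{1/2}\in G^j$, then the functions $u_k$ are bounded in $G^j$.
\end{lemma}
\begin{proof}
For $1\le i\le j$, the derivative $D_s=\partial_x^i\bar z_s$ satisfies
\[
D_{s+1}=D_s-\bar\eta_s\big(\nabla^2L(\bar z_s)D_s+R_s\big)-\bar\eta_s\sigma\big(\partial\Sigma^{1/2}(\bar z_s)[D_s]+R'_s\big)\xi_s .
\]
Here $R_s$ and $R_s'$ are bounded by a polynomial in $\bar z_s$ and its derivatives of order less than $i$. Both $\nabla^2L$ and $\partial\Sigma^{1/2}$ are bounded. The Burkholder--Gr\"onwall argument of Lemma~\ref{lem:mom} and induction on $i$ bound every moment of $\bar z_s$ and $D_s$ by a polynomial in $|x|$. Differentiating under the expectation finishes the proof.
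\end{proof}

\subsection{The Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
(a) Define
\[
\Delta_k(x,y)=-\frac{\bar\eta_k}{\eta}\ip{\nabla u_{k+1}(y)}{\nabla L(x)}+\frac{\bar\eta_k^2\sigma^2}{2\eta}\ip{\nabla^2u_{k+1}(y)}{\Sigma(x)}.
\]
Both scalar prefactors are bounded. For $g\sim\mathcal G_\sigma(x)$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\E u_{k+1}(y-\bar\eta_kg)=u_{k+1}(y)+\eta\Delta_k(x,y)+O(\eta^2+\sigma^3\eta^3),
\end{equation}
with a constant that is polynomial in $|x|+|y|$. The same expansion holds for the Gaussian oracle at $x=y$, where the left side equals $u_k(y)$. Subtracting the two and using \eqref{eq:y}, we obtain
\begin{equation}\label{eq:onestep}
\E u_{k+1}(y_{k+1})-\E u_k(y_k)=\eta\,\E[\Delta_k(x_k,y_k)-\Delta_k(y_k,y_k)]+O(\eta^2+\sigma^3\eta^3).
\end{equation}
Let $\varphi_k(x)$ be the gradient of $\Delta_k$ in its first argument, evaluated at $(x,x)$. These fields are bounded in $G^1$ by Lemma~\ref{lem:u}. By Lemma~\ref{lem:mom},
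\[
\Delta_k(x_k,y_k)-\Delta_k(y_k,y_k)=a_k\ip{\varphi_k(x_k)}{m_k}+\cO(\bar\kappa).
\]
Lemma~\ref{lem:decor}, applied to the fixed field $\varphi_k$, shows that this has mean $O(\bar\kappa)$. In the same way, $f(x_n)-f(y_n)=a_n\ip{\nabla f(x_n)}{m_n}+\cO(\bar\kappa)$ has mean $O(\bar\kappa)$. Also $y_0-x_0=\cO(\bar\kappa)$. Summing \eqref{eq:onestep} therefore gives
\[
\E f(x_n)=u_0(x_0)+O(\bar\kappa+\sigma^3\eta^2).
\]
For SGD, \eqref{eq:onestep} holds with $z_k$ in place of both $x_k$ and $y_k$. Thus $\E f(z_n)=u_0(x_0)+O(\eta+\sigma^3\eta^2)$, which proves (a).

(b) Expanding \eqref{eq:taylor} one order further replaces its remainder by
\[
-\tfrac16(\bar\eta_k\sigma)^3\,\nabla^3u_{k+1}(y)[\mathcal M_\sigma(x)]+O(\eta^2).
\]
The first term vanishes for the Gaussian oracle. Put $\psi_k(x)=\nabla^3u_{k+1}(x)[\mathcal M_\sigma(x)]$, a family bounded in $G^3$. Replacing $y_k$ by $x_k$ in $\nabla^3u_{k+1}$ costs $\cO(\bar\kappa^{1/2})$. The argument for (a) now gives
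\[
|\E f(x_n)-\E f(z_n)|\le C\bar\kappa+C\eta^{3/2}\sum_{k<n}\big(\bar\kappa^{1/2}+|\E\psi_k(x_k)-\E\psi_k(z_k)|\big).
\]
By part (a) applied to $\psi_k$, each summand is $O(\bar\kappa^{1/2})$. The total is $O(\bar\kappa+\sqrt{\eta\bar\kappa})=O(\bar\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shortlower}]
The example in Section~\ref{sec:warm} satisfies both assumptions, so \eqref{eq:flatgap} rules out any exponent above $1-\alpha$.

It remains to rule out exponents above $1/2$ in (a). Let $\xi$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that $\E\xi=0$ and $\E\xi^2=\E\xi^3=2$. In the same flat example, let the noise have the law of $\xi$ at rational points and of $-\xi$ at irrational points. Assumption~\ref{ass:short} holds. Take an integer $\sigma\ge2$, $\eta=\sigma^{-2}$, $n=\sigma^2$, and a transcendental $\beta$ with $1-\beta\asymp\eta^\alpha$.

By \eqref{eq:flat}, every $z_k$ is rational. For $k\ge1$, $x_k$ is a nonconstant rational polynomial in $\beta$, so it is irrational. Hence $\E z_n^3=-2n\sigma^{-3}$, while $\E x_n^3\ge-2\sigma^{-3}$ because only $v_0$ contributes negatively. The gap is at least $\sqrt\eta$.
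\end{proof}

\section{Analysis of SGDM in $O(1/\eta^2)$ Time}\label{app:long}

We use the abbreviations
\[
\delta=1-\beta,\qquad h=\sqrt{\eta\delta},\qquad \tau=\eta\sqrt\delta,\qquad \rho=\min(\eta,\delta),\qquad \varepsilon=\eta^2/\delta=\eta(\kappa+\eta).
\]
Normalize $L=0$ on $\Gamma$. Fix a compact tubular neighborhood $U$ of $\Gamma$ on which $\Phi$ and the nearest-point projection $\pi$ are smooth and $L\asymp|\nabla L|^2\asymp\dist(\cdot,\Gamma)^2$. The matrices $H$, $P$ and $A=H^{1/2}$ are smooth on $\Gamma$, because $H$ has constant rank. We extend them to $U$ by composing with $\pi$. The fast variables are
\[
w=(r,p),\qquad r=\frac{R(x)}{\sqrt\eta},\qquad R(x)=A(x)(x-\pi(x)),\qquad p=\frac{m}{\sqrt\delta}.
\]
A prime denotes the value after one step. With $\ell=\nabla L(x)/\sqrt\eta$, SGDM reads
\begin{equation}\label{eq:scaled}
p'=\beta p+h\ell+\sqrt\delta\,v,\qquad x'=x-\tau p' .
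\end{equation}

We first show that $w=\cO(1)$. We then show that the time average of $(1+\beta)pp^\top$ is close to $\Sigma_\kappa$. Finally we show that this average determines the motion along $\Gamma$.

\subsection{Control of the Fast Variables}

\begin{lemma}\label{lem:confine}
For all small $\eta$ and all $\beta\in[0,1)$, the noise can be modified so that the trajectory up to step $T/\eta^2$ changes with probability $O(\eta^2)$, and the modified process satisfies
\[
\dist(x_k,\Gamma)\le C\eta^{1/4},\qquad w_k,v_k=\cO(1),\qquad \E_kv_k=0,\qquad \E_kv_kv_k^\top=\Sigma(x_k)+\cO(\eta).
\]
Each segment $[x_k,x_{k+1}]$ of the modified process lies in $U$.
\end{lemma}
\begin{proof}
\emph{An energy inequality.} Take a large constant $K$ and $\eta\le1/K$. Set
\[
\cE=\frac{L(x)}\eta+\frac b2|p|^2-\theta\ip\ell p,\qquad
b=\frac{K\eta}{\delta+K\eta},\quad \theta=\frac{\beta h}{\delta+K\eta},\quad \rho_1=\frac{h^2}{\delta+K\eta}.
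\]
Since $\theta^2\le b/K$, we have $\cE\asymp|\ell|^2+b|p|^2$ for $x\in U$. If $[x,x']\subset U$, then for a constant $C_0$ independent of $K$,
\[
\cE'-\cE\le-h\ip\ell{p'}+\tfrac b2(|p'|^2-|p|^2)-\theta\ip\ell{p'-p}+C_0(h^2+\theta h)|p'|^2 .
\]
Insert \eqref{eq:scaled} into the first three terms. The coefficient of $\ip\ell p$ is $\theta\delta-\beta h(1-b)=0$. The coefficient of $|p|^2$ is at most $-b\delta/2=-K\rho_1/2$. The coefficient of $|\ell|^2$ is at most $-h^2/2-\theta h\le-\rho_1/2$. In the last term, $h^2+\theta h\le2\rho_1$ and $|p'|^2\le3(|p|^2+\eta|\ell|^2+|v|^2)$.

Fix $K$ large and then take $\eta$ small. Since $\rho_1\asymp\rho$, we obtain
\begin{equation}\label{eq:energy}
\cE'\le(1-c\rho)\cE+\ip\nu v+C\rho|v|^2,\qquad \nu=\sqrt\delta\big(b\beta p+(bh-h-\theta)\ell\big).
\end{equation}
Each of $\delta b$, $\delta h^2$ and $\delta\theta^2$ is $O(\rho)$, so $|\nu|^2\le C\rho\cE$.

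\emph{The modification.} Let $\Omega_k$ be the event that $|v_k|>\eta^{-1/4}$ or that an independent coin with success probability $\eta^4$ succeeds. On $\Omega_k$, replace $v_k$ by $\E_k[v_k\mid\Omega_k]$. The moment bounds show that this vector is $O(1)$ and that $\Omega_k$ has conditional probability $O(\eta^4)$. The replacement preserves the mean and changes the covariance by $O(\eta^2)$. In addition, set the noise to zero whenever $\cE_k>\eta^{-1/2}$.

Now $|v_k|\le\eta^{-1/4}$. While the process stays in $U$, its steps have length $\eta|m_{k+1}|\le C\eta^{3/4}$. Starting from $\cE_0=0$, \eqref{eq:energy} gives by induction $\cE_k\le2\eta^{-1/2}$, $\dist(x_k,\Gamma)\le C\eta^{1/4}$ and $[x_k,x_{k+1}]\subset U$.

\emph{Moments.} Raise \eqref{eq:energy} to an integer power $j$ and use $\E_kv=0$. This gives
\[
\E_k(\cE')^j\le(1-c\rho)\cE^j+C_j\rho(1+\cE)^{j-1}\le(1-c\rho/2)\cE^j+C_j'\rho .
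\]
Hence $\cE_k$, $\ell_k$ and $r_k$ are $\cO(1)$. If $\delta\le\eta$, then $b\ge1/2$ and so $p_k=\cO(1)$. If $\delta>\eta$, then $h\le\delta$, and the same bound follows by unrolling \eqref{eq:scaled} and using Burkholder's inequality.

Finally, $\mathbf 1\{\cE_k>\eta^{-1/2}\}\le\eta^4\cE_k^8$. This gives the covariance estimate. A union bound over the steps gives the probability estimate.
\end{proof}

From now on we work with the modified process. This changes bounded expectations by $O(\eta^2)$.

\subsection{The Linearized Dynamics}

Define matrices $M=M(x)$ and $B=B(x)$ by $w^+=Mw+\sqrt\delta Bv$, where
\[
p^+=\beta p+hAr+\sqrt\delta\,v,\qquad r^+=r-\rho Pr-hAp^+ .
\]
Along the trajectory $Pr=0$. The term $\rho Pr$ only serves to make $M$ stable on all of $\R^{2d}$.

Taylor expansion along $[\pi(x),x]$ gives smooth bilinear maps $Q_1,Q_2$ with $\nabla L=AR+Q_1[R,R]$ and $\partial R=A+Q_2[R,\cdot\,]$. Put $Q[w,\tilde w]=(-Q_2[r,\tilde p],Q_1[r,r])$. Then \eqref{eq:scaled} yields
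\begin{equation}\label{eq:lin}
w'=w^++\tau Q[w,w^+]+\cO(\tau h),\qquad x'=x-\tau p^++\cO(\tau^2).
\end{equation}
We also have the uniform stability bound
\begin{equation}\label{eq:stable}
\|M^i\|\le Ce^{-c\rho i}\qquad(i\ge0),
\end{equation}
where we may take $c\le1/2$. To see this, diagonalize $A$. A zero eigenvalue gives the block $\operatorname{diag}(1-\rho,\beta)$. An eigenvalue $\omega>0$ gives noiseless SGDM on the loss $\omega^2x^2/2$, for which \eqref{eq:energy} shows that $r^2+bp^2$ decays at rate $c\rho$. This suffices if $\delta\le\eta$. Otherwise $h\le\delta$, and the decay of $p$ follows from $p^+=\beta p+h\omega r$.

Let $J=\left(\begin{smallmatrix}0&-A\\A&0\end{smallmatrix}\right)$, and let $\cJ g=\ip{\nabla_wg}{Jw}$ act on polynomials in $w$ of degree at most three. Since $J$ is skew-symmetric, $\cJ$ is diagonalizable over $\mathbb C$. Its eigenvalues are $\mathrm i$ times sums of at most three elements of $\{0,\pm\omega_a\}$. Under non-resonance, such a sum vanishes only if its nonzero terms cancel in a pair. Thus $\cJ$ has constant rank in each degree, and its pseudoinverse $\cJ^\dagger$ is smooth in $x$.

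\subsection{Averaging}

In this subsection and the next, $\delta\ge\eta^2$ and $n\le T/\eta^2$. Write $\Av(Y)=\eta^2\sum_{k<n}\E Y_k$. Call a sequence of functions $g_k$ on $U$ \emph{$j$-regular} if $\|g_k\|_{C^j}\le C$ and $\|g_{k+1}-g_k\|_{C^j}\le C\eta^2$. For polynomials in $w$, these norms refer to the coefficients as functions of $x$.

\begin{lemma}[Odd terms]\label{lem:odd}
Suppose that $\kappa\le\kappa_0$ or that $H$ is non-resonant. If $g_k(x,w)$ is $1$-regular and homogeneous of degree one or three in $w$, then $|\Av(g_k(x_k,w_k))|\le C\tau/\rho$.
\end{lemma}
\begin{proof}
Given $g$, let $\chi(x,w)=\sum_{i\ge0}g(x,M^iw)$, so that $\chi(x,w)-\chi(x,Mw)=g(x,w)$. We claim that
\begin{equation}\label{eq:poisson}
\rho\|\chi\|_{C^1}+\delta\big\|\nabla_w^2\chi[B\,\cdot,B\,\cdot]\big\|_{C^1}\le C\|g\|_{C^1}.
\end{equation}
Write $\gamma=h/\delta=\sqrt{\kappa+\eta}$, and let $\partial$ denote a derivative in $x$.

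\emph{Case $\delta\ge\eta$.} Here $\rho=\eta$ and $\gamma\le1$. Let $\Pi$ project $w$ onto its $p$ component. Both $M\Pi$ and $\Pi M$ equal $\beta\Pi+O(h)$ in $C^1$. Iterating this and using \eqref{eq:stable} gives
\[
\|M^i\Pi\|+\|\Pi M^i\|\le C(\beta^i+\gamma e^{-c\eta i}).
\]
The $rr$ block of $\partial M$ is $O(\eta)$, and its other blocks are $O(h)$. Since $h\gamma=\eta$, the product rule gives
\[
\|\partial(M^i)\|\le C\sum_{j+l=i-1}(h\beta^j+\eta e^{-c\eta j})e^{-c\eta l}\le C(\gamma+\eta i)e^{-c\eta i}.
\]
So \eqref{eq:stable} holds in $C^1$ with a smaller $c$. Repeating the iteration gives the bound on $M^i\Pi$ in $C^1$ as well. As $Bv=(-hAv,v)$ and $h\le\gamma$, it follows that
\[
\sum_i\|M^iB\|_{C^1}^2\le C(1/\delta+\gamma^2/\eta)=2C/\delta .
\]
Summing the series for $\chi$ term by term proves \eqref{eq:poisson}.

\emph{Case $\delta<\eta$.} Here $\rho=\delta$, so it suffices to bound the first term of \eqref{eq:poisson}. We have $M=I+hJ+O(\delta)$ in $C^1$, and $h^2\le\delta$. Hence the map $g\mapsto g\circ M$ equals $I+h\cJ+\delta\cR$ with $\|\cR\|_{C^1}\le C$. Therefore $\delta\chi=\cS g$, where $\cS=-(\gamma\cJ+\cR)^{-1}$. By \eqref{eq:stable}, $\|\cS\|\le C$. Moreover,
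\[
\partial\cS=\cS(\gamma\,\partial\cJ+\partial\cR)\cS .
\]
This is bounded if $\kappa\le\kappa_0$. Under non-resonance, differentiate $\cJ=\cJ\cJ^\dagger\cJ$ to get
\[
\partial\cJ=(\partial\cJ)\cJ^\dagger\cJ+\cJ\,\partial(\cJ^\dagger\cJ).
\]
The operators $\gamma\cJ\cS=-I-\cR\cS$ and $\gamma\cS\cJ=-I-\cS\cR$ are bounded, so $\partial\cS$ is again bounded. This proves \eqref{eq:poisson}.

\emph{Conclusion.} Let $\chi_k$ correspond to $g_k$. Then
\[
\E_k\chi_{k+1}(x',w')-\chi_k(x,w)=-g_k+\tilde g_k+\cO(\tau/\rho),\qquad
\tilde g_k=\tfrac\delta2\ip{\nabla_w^2\chi_k(x,Mw)}{B\Sigma B^\top}.
\]
Indeed, by \eqref{eq:lin} and \eqref{eq:poisson}, replacing $(x',w')$ by $(x,w^+)$ costs $\tau/\rho$, and changing the index costs $\eta^2/\rho$. The term cubic in $v$ costs $\sqrt\delta$, and the covariance error costs $\eta$. Each of these is at most $\tau/\rho$.

Summing over $k$ gives $\Av(g)=\Av(\tilde g)+O(\tau/\rho)$. If $g_k$ is linear, then $\tilde g_k=0$. If $g_k$ is cubic, then $\tilde g_k$ is linear and $1$-regular by \eqref{eq:poisson}, so the linear case applies.
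\end{proof}

For the quadratic terms, define commuting self-adjoint operators on $d\times d$ matrices by
\[
\sS Y=HY+YH+PYP,\qquad \sC Y=HY-YH,\qquad \sK=\sS+\tfrac\kappa2\sC^2 .
\]
The operator $\sS$ is uniformly positive definite. On $\Gamma$ we have $\Sigma_\kappa=\sK^{-1}\sS\Sigma$, and we use this formula to define $\Sigma_\kappa$ on $U$.

\begin{lemma}\label{lem:filter}
The operators $\sK^{-1}$ and $\sqrt\kappa\,\sC\sK^{-1}$ are $O(1)$ in $C^0$ and $O(\sqrt{1+\kappa})$ in $C^1$. In cases (a)--(c) of Theorem~\ref{thm:long} they are $O(1)$ in every $C^j$.
\end{lemma}
\begin{proof}
Simultaneous diagonalization bounds $\sK^{-1}$, $\sqrt\kappa\,\sC\sK^{-1}$ and $\kappa\,\sC^2\sK^{-1}$. The $C^1$ estimates then follow from
\[
\partial(\sK^{-1})=-\sK^{-1}\big(\partial\sS+\tfrac\kappa2\,\sC(\partial\sC)+\tfrac\kappa2(\partial\sC)\sC\big)\sK^{-1}.
\]
Case (a) follows from compactness of $U\times[0,\kappa_0]$. Under constant multiplicities, the eigenvalues and spectral projections of $H$ are smooth. The operator $\sK^{-1}$ fixes the block $PYP$, and multiplies each other block $P_\lambda YP_{\lambda'}$ by $(\lambda+\lambda'+\frac\kappa2(\lambda-\lambda')^2)^{-1}$. If $\lambda=\lambda'$, this factor does not depend on $\kappa$ and $\sC$ annihilates the block. Otherwise the gap is bounded below, so the factor is $O(1/(1+\kappa))$ in every $C^j$.
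\end{proof}

Let $\mathsf e$ denote $\eta+\varepsilon$ in cases (a) and (b), $\sqrt\varepsilon$ in case (c), and $(1+\kappa)\sqrt\eta$ in case (d). Up to constants this is the claimed error, and $\eta+\varepsilon\le2\mathsf e$ in every case.

\begin{lemma}[Quadratic terms]\label{lem:quad}
For every $2$-regular matrix-valued sequence $\Lambda_k$,
\[
\big|\Av\ip{\Lambda_k(x_k)}{(1+\beta)p_kp_k^\top-\Sigma_\kappa(x_k)}\big|\le C\mathsf e .
\]
\end{lemma}
\begin{proof}
Put $\phi=Ar$ and $Y=\phi p^\top-p\phi^\top$. Then $p^+=\beta p+h\phi+\sqrt\delta v$ and $\phi^+=\phi-hHp^+$. For a function $\psi(x,w)$, let $\mathsf D\psi=\E_k\psi(x,w^+)-\psi(x,w)$. Direct expansion, using $P\phi=0$, gives
\begin{align*}
\mathsf D\big[\sS(pp^\top)+2\phi\phi^\top\big]&=\delta\,\sS\big(\Sigma-(1+\beta)pp^\top\big)+\beta h\,\sC Y+\cO(\eta\delta),\\
\mathsf D\big[Y+h\,\sC(pp^\top)\big]&=-\delta Y-h\,\sC(pp^\top).
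\end{align*}
The second line is exact, because the bracket evaluated at $w^+$ equals $\phi(p^+)^\top-p^+\phi^\top$. Note that $\beta h/\delta=\sqrt{\beta\kappa}$, and define
\[
\Psi=\sK^{-1}\Big[\sS(pp^\top)+2\phi\phi^\top+\sqrt{\beta\kappa}\;\sC\big(Y+h\,\sC(pp^\top)\big)\Big].
\]
The terms in $Y$ cancel in $\mathsf D\Psi$. Since $h\sqrt{\beta\kappa}=\beta\eta=\delta(1+\beta)\kappa/2+O(\eta\delta)$, what remains is
\begin{equation}\label{eq:corrector}
\mathsf D\Psi=\delta\big(\Sigma_\kappa-(1+\beta)pp^\top\big)+\cO(\eta\delta).
\end{equation}

Let $\psi_k=\ip{\Lambda_k}\Psi$, whose coefficients are controlled by Lemma~\ref{lem:filter}. Multiply the increments of $\E\psi_k(x_k,w_k)$ by $\varepsilon$ and sum over $k$. The boundary terms and the changes of index contribute $O(\varepsilon)$. By \eqref{eq:corrector}, the average in the lemma equals
\begin{equation}\label{eq:rest}
\delta^{-1}\Av\big(\psi_k(x',w')-\psi_k(x,w^+)\big)+O(\eta+\varepsilon).
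\end{equation}
By \eqref{eq:lin}, the difference in \eqref{eq:rest} is $\cO(\tau\|\psi_k\|_{C^1})$. As $\tau/\delta=\sqrt\varepsilon\le\sqrt{\eta(1+\kappa)}$, this settles (c) and (d).

In cases (a) and (b), expand the difference one order further:
\[
\tau\Big(\ip{\nabla_w\psi_k(x,w^+)}{Q[w,w^+]}-\ip{\nabla_x\psi_k(x,w^+)}{p^+}\Big)+\cO(\tau h).
\]
Under $\E_k$ we may replace $w^+$ by $Mw$ at a cost $\cO(\tau\delta)$. The result is $\tau g_k(x,w)+\cO(\eta\delta)$, where $g_k$ is $1$-regular and homogeneous of degree three. By Lemma~\ref{lem:odd}, the first term of \eqref{eq:rest} is $O(\eta+\tau^2/(\delta\rho))$. Finally, $\tau^2/(\delta\rho)=\max(\eta,\varepsilon)$.
\end{proof}

\subsection{The Limit for $\alpha\ne2$}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
The last assertion follows from Lemma~\ref{lem:confine}. For a function $F$ on $U$, set
\[
S_k(F)=F(x_k)-\kappa\ip{\nabla F(x_k)}{m_k}.
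\]
We have $(\eta+\kappa)m_{k+1}=\kappa m_k+\eta g_k$ and $(\eta^2/2+\kappa\eta)\delta=\eta^2(1+\beta)/2$. Taylor expansion therefore gives
\begin{equation}\label{eq:S}
\E\big[S_{k+1}(F)-S_k(F)\big]=-\eta\,\E\ip{\nabla F}{\nabla L}(x_k)+\tfrac{\eta^2(1+\beta)}2\,\E\nabla^2F(x_{k+1})[p_{k+1},p_{k+1}]+O(\eta^3\|F\|_{C^3}).
\end{equation}
Suppose that $\ip{\nabla F}{\nabla L}=0$. Then $b_k=\E\ip{\nabla F(x_k)}{m_k}$ satisfies $b_0=0$ and $b_{k+1}=\beta b_k+O(\eta\delta\|F\|_{C^2})$. So $b_k=O(\eta\|F\|_{C^2})$, and
\begin{equation}\label{eq:SF}
|\E S_k(F)-\E F(x_k)|\le C\varepsilon\|F\|_{C^2}.
\end{equation}

In each case of the theorem, the coefficients of \eqref{eq:slow} are bounded in every $C^j(\Gamma)$, uniformly in $\kappa$. This follows from Lemma~\ref{lem:filter} in (a)--(c), and from $\Sigma_\kappa=\Sigma$ on $\Gamma$ in (d). For an SDE with such coefficients on a compact manifold, $u(t,\zeta)=\E[f(X_t^\kappa)\mid X_0^\kappa=\zeta]$ solves $\partial_tu=\mathcal A_\kappa u$, and each of its derivatives is uniformly bounded on $[0,T]\times\Gamma$ \citep{kunita}. Put
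\[
F_k=u\big((n-k)\eta^2,\Phi(\cdot)\big),\qquad \Theta_k=\tfrac12\ip{\nabla^2F_k}{\Sigma_\kappa}.
\]
Then $F_k$ is $j$-regular for every $j$. Also $\ip{\nabla F_k}{\nabla L}=0$ and $F_{k+1}-F_k=-\eta^2\,\Theta_{k+1}\circ\Phi+O(\eta^4)$.

We telescope $\E S_k(F_k)$, applying \eqref{eq:S} to $F_{k+1}$, and \eqref{eq:SF} to $F_{k+1}-F_k$ and to $F_n$. Shifting the summation index costs $O(\eta^2)$. We obtain
\begin{align*}
\E f(\Phi(x_n))-u(n\eta^2,x_0)&=\Av\Big(\tfrac{1+\beta}2\nabla^2F_k(x_k)[p_k,p_k]-\Theta_k(\Phi(x_k))\Big)+O(\eta+\varepsilon)\\
&=\Av\big(\Theta_k(x_k)-\Theta_k(\Phi(x_k))\big)+O(\mathsf e),
\end{align*}
where the second line uses Lemma~\ref{lem:quad}. It remains to bound the last average.

In case (d), the bound $\|\sK^{-1}\sS\|\le1$ gives $\Sigma_\kappa(x)=\Sigma(\pi(x))+O(\dist(x,\Gamma))$. The average is therefore $O(\sqrt\eta)$.

In the other cases $\Theta_k$ is $j$-regular for every $j$. So is
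\[
\tilde F_k(x)=\ip{H^\dagger\nabla\Theta_k(\pi(x))}{x-\pi(x)}.
\]
Both $\ip{\nabla\tilde F_k}{\nabla L}$ and $\Theta_k-\Theta_k\circ\Phi$ equal $\ip{\nabla\Theta_k(\pi(x))}{x-\pi(x)}+O(\dist(x,\Gamma)^2)$. Since $\kappa m_k=\cO(\sqrt\varepsilon)=\cO(1)$, \eqref{eq:S} gives
\[
\eta\,\E\big[\Theta_k(x_k)-\Theta_k(\Phi(x_k))\big]=\E S_k(\tilde F_k)-\E S_{k+1}(\tilde F_{k+1})+O(\eta^2).
\]
Multiplying by $\eta$ and summing shows that the average is $O(\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Let $\kappa'\in\{0,\mu,\infty\}$ be the index of the claimed limit. Apply It\^o's formula along $X^\kappa$ to the backward solution for $\kappa'$. This gives
\[
|\E f(X_t^\kappa)-\E f(X_t^{\kappa'})|\le C\sup_\Gamma|\Sigma_\kappa-\Sigma_{\kappa'}|.
\]
The right side tends to zero in (i)--(iii), so Theorem~\ref{thm:long} gives these limits. For $\alpha<1$ it is $O(\kappa)=O(\eta^{1-\alpha})$. Applying part (a) to both SGDM and SGD then gives the final claim. For (iv), Lemma~\ref{lem:confine} gives $x_n-x_0=\cO(n\tau)$, and $n\tau\le T\sqrt\delta/\eta\to0$.
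\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:longlower}]
(i) Take $f(\zeta)=|\zeta-x_0|^2$. Uniformly in $\kappa$, the coefficients of \eqref{eq:slow} are bounded and $\mathcal A_\kappa f(\zeta)=\tr P\Sigma P(x_0)+O(|\zeta-x_0|)$. Hence there are $c_1,t_1>0$ with $\E f(X_t^\kappa)\ge c_1t$ for $t\le t_1$. Let $n=\lfloor a/\delta\rfloor$ with a constant $a\le\min(t_1,T)$. For small $\eta$ we get $\E f(X^\kappa_{n\eta^2})\ge c_1a\varepsilon/2$. On the other hand,
\[
\E f(\Phi(x_n))\le C(n\tau)^2+O(\eta^2)\le Ca^2\varepsilon+O(\eta^2).
\]
Since $\varepsilon\ge\eta$, choosing $a$ small proves the claim.

(ii) Identify $\R^2$ with $\mathbb C$. Take $L=(|x|^2-1)^2/4$, $x_0=1$ and $v=\mathrm i\xi x$, with $\xi$ as in the proof of Proposition~\ref{prop:shortlower}. Writing $s_k=|x_k|^2-1$, unmodified SGD reads $x_{k+1}=x_k(1-\eta s_k-\mathrm i\eta\xi_k)$. Induction gives $0\le s_k\le3\eta$ for small $\eta$. Hence
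\[
\E_k[\Phi(x_{k+1})/\Phi(x_k)]=1-\eta^2+\mathrm i\eta^3+O(\eta^4).
\]
At $t=n\eta^2$ this gives $\E\operatorname{Im}\Phi(x_n)=\eta te^{-t}+O(\eta^2)$. The process $X^0$ is a Brownian motion on the circle, so $\E\operatorname{Im}X^0_t=0$.
\end{proof}

\subsection{The Limit for $\alpha=2$}

\begin{proof}[Proof of Theorem~\ref{thm:inertial}]
Now $\delta=\eta^2/\mu$, $h=\eta^{3/2}/\sqrt\mu$ and $\tau=\eta^2/\sqrt\mu$. Let $\psi(x,w)$ be a fixed polynomial in $w$ of degree at most three, with smooth coefficients. By \eqref{eq:lin},
\begin{equation}\label{eq:gen}
\psi(x',w')-\psi(x,w)=h\cJ\psi+\eta^2\cV\psi+\sqrt\delta\ip{\nabla_p\psi}v+\delta\Big(\tfrac12\nabla_p^2\psi[v,v]-\ip{\nabla_p\psi}p\Big)+\cO(\eta^{5/2}),
\end{equation}
where $\cV\psi=\mu^{-1/2}(\ip{\nabla_w\psi}{Q[w,w]}-\ip{\nabla_x\psi}p)$.

\emph{Step 1: averaging.} Write $r_a=\ip{e_a}r$ and $p_a=\ip{e_a}p$. The local choice of sign of $e_a$ plays no role below. Let $g$ be a polynomial as above, and let $\bar g$ be its average over independent rotations of the planes $(r_a,p_a)$. By non-resonance, $\bar g$ is the component of $g$ in $\ker\cJ$. So $g-\bar g=\cJ\chi$, where $\chi=\cJ^\dagger(g-\bar g)$ has smooth coefficients. Summing \eqref{eq:gen} for $\chi$ gives
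\[
\eta^2\sum_{k<n}(g-\bar g)(x_k,w_k)=\sqrt{\mu\eta}\,\Big(\chi(x_n,w_n)-\chi(x_0,w_0)-\sqrt\delta\sum_{k<n}\ip{\nabla_p\chi}{v_k}+\sum_{k<n}\cO(\eta^2)\Big).
\]
Take the maximum over $n\le T/\eta^2$. Bounded eighth moments give $\E\max_n|\chi(x_n,w_n)|\le C\eta^{-1/4}$. By Doob's inequality the martingale term is $O(1)$ in $L^2$. Hence the left side tends to zero in $L^1$, uniformly in $n$.

\emph{Step 2: the slow variables.} Let $q=(x-\pi(x))/\sqrt\eta=A^\dagger r$ and $q_a=\ip{e_a}q$. Define $\Xi=(Z,V,I)$ by
\[
Z=\pi(x),\qquad V=-\frac{Pp}{\sqrt\mu},\qquad I_a=\frac{p_a^2+\omega_a^2q_a^2}{2\omega_a}.
\]
Then $\cJ\Xi=0$. The operator $h\cJ+\eta^2\cV$ is the derivative along the vector field $\dot x=-\tau p$, $\dot p=h\ell$. We have $\ell=Hq+\frac12\sqrt\eta\,\nabla^3L[q,q]+\cO(\eta)$, and $\ip{e_a}{\dot Z}=0$ exactly. The chain rule gives, up to $\cO(\sqrt\eta)$ and with all coefficients evaluated at $Z$,
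\begin{align*}
\cV Z&=V,\qquad\qquad \cV V=-\mu^{-1/2}(\partial_VP)p-\tfrac1{2\mu}P\nabla^3L[q,q],\\
\cV I_a&=\frac{p_a}{\omega_a}\Big(\ip{\partial_Ve_a}p+\frac{\nabla^3L[e_a,q,q]}{2\sqrt\mu}\Big)+\omega_aq_a\ip{\partial_Ve_a}q+\frac{\partial_V\omega_a}2\Big(q_a^2-\frac{p_a^2}{\omega_a^2}\Big).
\end{align*}
The rotation average removes terms that are odd in the oscillating variables, as well as products of two different modes. It gives $\overline{p_a^2}=\omega_a^2\overline{q_a^2}=\omega_aI_a$. Also $\ip{\partial_Ve_a}{e_a}=0$ and $P\nabla^3L[e_a,e_a]=\nabla_\Gamma\omega_a^2$. Therefore
\[
\overline{\cV I_a}=0,\qquad \overline{\cV V}=(\partial_VP)V-\mu^{-1}\sum_aI_a\nabla_\Gamma\omega_a .
\]

Let $D_k=\Xi_{k+1}-\E_k\Xi_{k+1}$, which is $\cO(\eta)$. By \eqref{eq:gen},
\[
\Xi_{k+1}-\Xi_k=\eta^2\mathfrak b(Z_k,w_k)+D_k+\cO(\eta^{5/2}),\qquad \E_kD_kD_k^\top=\eta^2\mathfrak a(Z_k,w_k)+\cO(\eta^{5/2}),
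\]
where
\[
\mathfrak b=\cV\Xi+\mu^{-1}\big(\tfrac12\partial_p^2\Xi[\Sigma]-\partial_p\Xi\,p\big),\qquad \mathfrak a=\mu^{-1}\,\partial_p\Xi\,\Sigma\,(\partial_p\Xi)^\top .
\]
Both have degree at most three in $w$. The second part of $\mathfrak b$ averages to $-V/\mu$ in the $V$ component and to $(c_a/2-I_a)/\mu$ in the $I_a$ component. The matrix $\bar{\mathfrak a}$ is block diagonal, with blocks $0$, $\mu^{-2}P\Sigma P$ and $\operatorname{diag}(c_aI_a/\mu)$. Thus $\bar{\mathfrak b}$ and $\bar{\mathfrak a}$ are the drift and covariance of \eqref{eq:inertial}.

\emph{Step 3: passage to the limit.} Burkholder's inequality gives $\|\Xi_l-\Xi_k\|_{L^4}\le C\eta\sqrt{l-k}$. The linearly interpolated paths are therefore tight in $C([0,T])$, by Kolmogorov's criterion. Step 1 lets us replace $\mathfrak b$ and $\mathfrak a$ by their averages in all time sums, and the moment bounds give uniform integrability. Hence, for every limit point, $\Xi_t-\Xi_0-\int_0^t\bar{\mathfrak b}(\Xi_s)\,\dd s$ is a continuous martingale with quadratic variation $\int_0^t\bar{\mathfrak a}(\Xi_s)\,\dd s$. So every limit point is a weak solution of \eqref{eq:inertial}.

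\emph{Step 4: uniqueness.} Put $\tilde I_a=I_a/c_a(X)$. Since $X$ has $C^1$ paths,
\[
\dd\tilde I_a=\big(\mu^{-1}(\tfrac12-\tilde I_a)-\tilde I_a\,\partial_V\log c_a\big)\dd t+\sqrt{\tilde I_a/\mu}\;\dd W^a .
\]
Consider two solutions driven by the same Brownian motions, stopped when either leaves a bounded set. Denote their difference by $(\Delta X,\Delta V,\Delta\tilde I)$, and let
\[
N_t=\E\Big[\sup_{s\le t}|\Delta X_s|+|\Delta V_t|+\sum_a|\Delta\tilde I_{a,t}|\Big].
\]
The first term is at most $\int_0^tN_s\,\dd s$. The diffusion coefficient of $V$ is a Lipschitz function of $X$ alone. By the Burkholder--Davis--Gundy inequality, the second term is thus at most $C\int_0^tN_s\,\dd s+C\,\E\sup_{s\le t}|\Delta X_s|$. The diffusion coefficient of $\tilde I_a$ is a $\frac12$-H\"older function of $\tilde I_a$ alone. The argument of \citet{yw} therefore bounds $\E|\Delta\tilde I_{a,t}|$ by the expected integral of the absolute difference of the drifts, which is at most $C\int_0^tN_s\,\dd s$.

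Gr\"onwall's inequality gives $N\equiv0$. Pathwise uniqueness implies uniqueness in law \citep{yw}, so the whole family converges. Since $\max_k|x_k-Z_k|\le C\eta^{1/4}$, the theorem follows.
\end{proof}

\end{document}
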